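# A Short Proof of the Time–Round Lower Bound for Heterogeneous Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karpov and Zhang proved that $K$ agents in heterogeneous environments need time $Hn^{\Omega(1/R)}/K$ to identify the best of $n$ arms in $R$ rounds, where $H$ is the instance complexity. We give a short, self-contained proof of this theorem. It uses one fixed input with randomly labeled arms, and it replaces round elimination by a single lemma that follows from symmetry and the Cauchy–Schwarz inequality. The proof also gives the optimal exponent: with $R$ communication phases, the time must be $\Omega(Hn^{1/R}/(R^3K))$.

## 1 Introduction

In collaborative learning (CL), several agents explore in parallel and communicate only occasionally. If they all face the same environment, $O(\log K)$ rounds suffice for $K$ agents to identify the best arm of a bandit with nearly linear speedup [TZZ19]. Karpov and Zhang [KZ24a] showed that if the environments differ, even two agents need $\Omega(\log n/\log\log n)$ rounds.

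Their proof is a long round elimination over implicitly defined classes of posterior distributions. We show that it is enough to track *how often the best arm has been pulled*. We begin with the problem and the model, and then state the results and discuss earlier work.

**Best Arm Identification.** There are $n$ arms with unknown means $\mu_1,\dots,\mu_n$, and pulling an arm returns an independent reward in $[0,1]$. In best arm identification (BAI), the task is to find the arm $\star$ of largest mean, which is assumed to be unique. The *instance complexity* of an input $I$ is
$$H(I)=\sum_{i\ne\star}(\mu_\star-\mu_i)^{-2}.$$

**The Collaborative Learning Model.** There are $K$ agents, and each pulls at most one arm per time step. The $T$ time steps are divided into rounds. Between consecutive rounds there is a *communication phase*, in which the agents exchange arbitrary messages and fix the length of the next round. An $R$-round algorithm thus has $R-1$ communication phases.

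Agents may be randomized and *adaptive*: a pull may depend on the agent's own earlier rewards, including those of the current round. The algorithm succeeds if every agent outputs $\star$ at the end of the last round.

**Heterogeneous Environments.** The reward distribution of arm $i$ may depend on the agent $k$ that pulls it. Its mean $\mu_{i,k}$ is a *local mean*. The best arm and $H(I)$ are defined from the *global means* $\mu_i=\frac1K\sum_k\mu_{i,k}$. Throughout, $K\ge2$. This is also implicit in [KZ24a], since a lone agent has no need to communicate.

**Our Results.** We prove the main theorem of [KZ24a] in the following explicit form.

**Theorem 1 (Main Theorem).** *Let $1\le R\le\frac{\log n}{24\log\log n}$, let $H\ge10^3Rn$, and let $T\le Hn^{1/(2R)}/K$. Every $R$-round $T$-time $K$-agent algorithm for BAI in the heterogeneous CL model has success probability less than $0.9$ on some $n$-arm input of complexity $H$.*

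The theorem is stated in [KZ24a] with exponent $\Omega(1/R)$ and probability $0.99$. The proof there gives the exponent $1/(26R)$, at a complexity dictated by the construction. Here the complexity can be prescribed.

Theorem 1 follows from a sharper bound.

**Theorem 2.** *Let $R\ge1$, $n\ge5^R$ and $H\ge10^3Rn$. There is an $n$-arm input $I$ with $H(I)=H$ that has the following property. If the arms of $I$ are labeled uniformly at random, then every $K$-agent algorithm with at most $R$ communication phases and time*
$$T\le\frac{Hn^{1/R}}{10^6R^3K}$$
*succeeds with probability less than $0.9$.*

The elimination algorithm of [KZ24a, Section 4] pools the agents' estimates $R$ times and succeeds with probability $0.99$ in time $O(Hn^{1/R}R\log(nR)/K)$. The exponent $1/R$ in Theorem 2 is therefore optimal.

### 1.1 Related Work

Multi-agent BAI was studied by Hillel et al. [HKK+13]. Tao, Zhang and Zhou [TZZ19] formalized the CL model and introduced generalized round elimination. The closest work is [KZ24a], which contains the only earlier proof of the main theorem that we know of. From [TZZ19] we keep the pyramid of levels that contribute about equally to $H$. From [KZ24a] we keep the grouping of the agents into two players, the counting of heavily pulled arms, and the principle that neither player should be able to recognize the best arm alone.

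Our other tools also have precedents. Audibert, Bubeck and Munos [ABM10] permute the arms at random and replace the best arm by a copy of a suboptimal one. Changes of measure that pay only for an initial segment of an arm's rewards appear in [SJR17], and recently in [HLZH26]. Splitting on the round in which a count crosses a preset threshold is used for batched regret by Gao et al. [GHRZ19]. It is also used for collaborative regret in [KZ24b], which likewise isolates one agent's view of that round. The fixed-confidence lower bound of [TZZ19] carries a bound on the number of pulls from one input to another, round by round.

What we add is an input on which these tools suffice: each suboptimal arm agrees *exactly* with the best arm at one of the two players. Our proof does not rely on any result of the papers above.

## 2 Technical Overview

Split the agents between two players, Alice and Bob, and let $\eta=n^{1/R}$. We ignore constants and powers of $R$ in this section.

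**One-Sided Decoys.** The best arm has local mean $1/2$ at both players. At each level $r=0,\dots,R$ there are about $n/\eta^r$ *decoys* with mean $1/2$ at Alice and $1/2-\eta^{-r/2}$ at Bob. There are as many again with the players exchanged. Each level contributes about $n$ to $H$, so the goal is to show that $KT\ll n\eta$ pulls are too few.

**One Level per Round.** Suppose that after $r$ rounds Bob has pulled the best arm at most $\eta^r$ times. His samples cannot tell it from a level-$r$ decoy that is lowered on his side. Alice's samples cannot do so either, *however many she takes*, because on her side the two arms are identical.

Throughout round $r+1$, Alice must therefore treat the best arm as one of $n/\eta^r$ interchangeable arms. Its share of her pulls is at most about $KT\eta^r/n\ll\eta^{r+1}$. The same holds with the players exchanged.

After $R$ rounds, Bob has thus pulled the best arm at most $\eta^R$ times. Alice then cannot tell it from the level-$R$ decoy, and she often outputs the wrong arm.

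## 3 The Impossibility Result

Fix $n,R,K,H,T$ and an algorithm as in Theorem 2. By adding empty rounds, we may assume that the algorithm has exactly $R+1$ rounds. We use the following notation.

- *Alice* is a group of $\lceil K/2\rceil$ agents, and *Bob* is the group of the other $\lfloor K/2\rfloor$. Each player has at least $K/3$ agents.
- $\eta=n^{1/R}\ge5$ is the ratio between consecutive levels.
- $\tau\ge1$ is a real scale parameter, fixed after Lemma 3.
- $t_r=\tau\eta^r$ and $\epsilon_r=1/(6\sqrt{t_r})\le1/6$, for $r=0,\dots,R$.

### 3.1 The Hard Input and Its Properties

All rewards are Bernoulli, and agents of the same player have the same local means. The input $I$ consists of the best arm $\star$ and classes of decoys $C_r^A$ and $C_r^B$ for $r=0,\dots,R$.

| Arm | Mean at Alice | Mean at Bob |
|---|---|---|
| $\star$ | $1/2$ | $1/2$ |
| in $C_r^A$ | $1/2-\epsilon_r$ | $1/2$ |
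| in $C_r^B$ | $1/2$ | $1/2-\epsilon_r$ |

For $r\ge1$, each of $C_r^A$ and $C_r^B$ has $\lfloor n/\eta^r\rfloor$ arms. In particular, $|C_R^B|=1$. Together these classes use at most $2n/(\eta-1)\le n/2$ arms. The remaining arms other than $\star$ are split as evenly as possible between $C_0^A$ and $C_0^B$.

**Lemma 3.** *Each class $C$ of level $r$ satisfies $|C|+1\ge n/(4\eta^r)$. Moreover, $H(I)\le10^3Rn\tau$.*

*Proof.* The first claim is immediate for $r\ge1$. Level $0$ has at least $n/2-1$ arms, so each of its two classes has at least $n/4-1$.

Each player has at least a third of the agents, so the global mean of a level-$r$ decoy is at most $1/2-\epsilon_r/3$. Such a decoy contributes at most $9/\epsilon_r^2=324\,t_r$ to $H(I)$. Hence
$$H(I)\le324\Big(nt_0+\sum_{r=1}^R\frac{2n}{\eta^r}\,t_r\Big)=324(2R+1)n\tau\le10^3Rn\tau.\qquad\square$$

All gaps are proportional to $\tau^{-1/2}$, so $H(I)$ is proportional to $\tau$. At $\tau=1$ we have $H(I)\le10^3Rn\le H$. We can therefore fix $\tau\ge1$ so that $H(I)=H$. The assumption on $T$ and Lemma 3 then give
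$$KT\le\frac{n\tau\eta}{10^3R^2}.\tag{1}$$

**The Probability Space.** The arms receive the labels $1,\dots,n$ in uniformly random order, and the algorithm sees only the labels. Each player has, for each arm, a *tape* of i.i.d. rewards with the corresponding local mean. The labeling, the tapes and the algorithm's coins are independent.

In each round, a player runs its agents one after another, and each pull reads the next unread entry of that player's tape for the pulled arm. Agents do not interact within a round, so this generates the correct distribution of executions.

Alice's *view in round $r$* consists of all the coins, both players' (label, reward) histories in the rounds before $r$, and her own history in round $r$. It determines everything her agents do up to the end of round $r$. Bob's view is defined symmetrically.

Let $N_r^A$ and $N_r^B$ be the numbers of times Alice and Bob pull $\star$ in the first $r$ rounds. Thus $N_0^A=N_0^B=0$.

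### 3.2 The Decoy Lemma

The next lemma says that until Bob has sampled the best arm often, Alice is unlikely to put it on any short list.

**Lemma 4.** *Let $0\le r\le R$. Let $S$ be a set of at most $s$ arms whose labels are determined by Alice's view in round $r+1$. Then*
$$\Pr\big[\star\in S\ \text{ and }\ N_r^B\le t_r\big]\le\sqrt{\frac98\cdot\frac{s}{|C_r^B|+1}}\ .$$
*The same holds with Alice and Bob exchanged.*

*Proof.* Let $\mathcal E$ be the event on the left. Let $I'$ be the input obtained from $I$ by lowering Bob's mean for $\star$ to $1/2-\epsilon_r$. We keep the name $\star$ for this arm, and write $\Pr'$ and $\mathbf E'$ for probability and expectation under $I'$.

We do not need the algorithm to be correct on $I'$. Every history that is possible under $I'$ is also possible under $I$, so the run is well defined and $|S|\le s$ still holds.

*Symmetry.* Under $I'$, the arm $\star$ has the same local means as every $i\in C_r^B$. Exchanging the labels of $\star$ and $i$, together with their tapes, preserves $\Pr'$ and changes nothing that the algorithm sees. Hence all $|C_r^B|+1$ arms of $C_r^B\cup\{\star\}$ are equally likely to lie in $S$. These probabilities sum to at most $s$, so
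$$\Pr{}'[\mathcal E]\le\Pr{}'[\star\in S]\le\frac{s}{|C_r^B|+1}.\tag{2}$$

*Change of measure.* Let $Z$ be the first $q=\lfloor t_r\rfloor$ entries of Bob's tape for $\star$. Let $Y$ consist of the labeling, the coins and all the other tapes.

The pair $(Y,Z)$ determines whether $\mathcal E$ holds, by the same rule under both inputs. Indeed, run the first $r$ rounds. If Bob asks for entry $q+1$ of his tape for $\star$, then $\mathcal E$ fails. Otherwise, run *only Alice* in round $r+1$, which reads none of Bob's tapes, and check whether $\star\in S$.

Under both inputs, $Y$ has the same distribution and is independent of $Z$. The likelihood ratio of $(Y,Z)$ under $I$ to that under $I'$ is therefore the likelihood ratio $\Lambda(Z)$ of $\mathrm{Ber}(1/2)^{\otimes q}$ to $\mathrm{Ber}(1/2-\epsilon_r)^{\otimes q}$. By Bernoulli's inequality and $4q\epsilon_r^2\le1/9$,
$$\mathbf E'[\Lambda^2]=\left(\frac{1/4}{1/2-\epsilon_r}+\frac{1/4}{1/2+\epsilon_r}\right)^{q}=\frac1{(1-4\epsilon_r^2)^{q}}\le\frac1{1-4q\epsilon_r^2}\le\frac98 .$$
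The Cauchy–Schwarz inequality now gives
$$\Pr[\mathcal E]=\mathbf E'[\Lambda\,\mathbf 1_{\mathcal E}]\le\sqrt{\tfrac98\Pr{}'[\mathcal E]},$$
and the bound follows from (2). The argument is symmetric in the two players. $\square$

### 3.3 The Lower Bound

We apply Lemma 4 first to the heavily pulled arms and then to the output.

**The Heavy Arms.** Fix $r\in\{0,\dots,R-1\}$. Let $S$ be the set of arms that Alice pulls more than $t_{r+1}$ times in the first $r+1$ rounds. She makes at most $KT$ pulls, so $|S|\le KT/t_{r+1}$. Lemma 4, Lemma 3 and (1) give
$$\Pr\big[N_{r+1}^A>t_{r+1},\ N_r^B\le t_r\big]\le\sqrt{\frac98\cdot\frac{KT}{\tau\eta^{r+1}}\cdot\frac{4\eta^r}{n}}=\sqrt{\frac{9KT}{2n\tau\eta}}\le\frac{0.07}{R}.\tag{3}$$
The same bound holds with $A$ and $B$ exchanged.

Suppose that $N_R^B>t_R$. Take the smallest $r\ge0$ with $\max\{N_{r+1}^A,N_{r+1}^B\}>t_{r+1}$. Then $r\le R-1$, and both $N_r^A$ and $N_r^B$ are at most $t_r$. So one of the $2R$ events bounded in (3) occurs, and a union bound gives
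$$\Pr\big[N_R^B>t_R\big]\le0.14.\tag{4}$$

**The Output.** Fix one of Alice's agents, and let $S$ contain only the arm that this agent outputs. Its label is determined by Alice's view in round $R+1$. Lemma 4 with $r=R$, $s=1$ and $|C_R^B|=1$ gives
$$\Pr\big[\text{the algorithm succeeds},\ N_R^B\le t_R\big]\le\sqrt{\frac98\cdot\frac12}=\frac34.\tag{5}$$

**Putting Things Together.**

*Proof of Theorem 2.* By (4) and (5), the algorithm succeeds with probability at most $0.14+0.75<0.9$. $\square$

*Proof of Theorem 1.* Logarithms may be taken in base $2$ or $e$. The range of $R$ is nonempty only if $n\ge16$, so $\log\log n\ge1$. The bound on $R$ then gives $\log n\ge24R$ and
$$n^{1/(2R)}\ge(\log n)^{12}\ge(24R)^{12}\ge10^6R^3.$$
Hence $n\ge5^R$ and $T\le Hn^{1/(2R)}/K\le Hn^{1/R}/(10^6R^3K)$.

An $R$-round algorithm has fewer than $R$ communication phases, so Theorem 2 applies. By averaging, the success probability is less than $0.9$ for some fixed labeling of $I$, and this input has complexity $H$. $\square$

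## References

[ABM10] J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.

[GHRZ19] Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019. arXiv:1904.01763.

[HKK+13] E. Hillel, Z. Karnin, T. Koren, R. Lempel and O. Somekh. Distributed exploration in multi-armed bandits. *NIPS*, 2013. arXiv:1311.0800.

[HLZH26] R. Huang, Z. Lyu, X. Zhu and Z. Huang. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.

[KZ24a] N. Karpov and Q. Zhang. Parallel best arm identification in heterogeneous environments. *SPAA*, 2024. arXiv:2207.08015.

[KZ24b] N. Karpov and Q. Zhang. Communication-efficient collaborative regret minimization in multi-armed bandits. *AAAI*, 2024. arXiv:2301.11442.

[SJR17] M. Simchowitz, K. Jamieson and B. Recht. The Simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017. arXiv:1702.05186.

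[TZZ19] C. Tao, Q. Zhang and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*, 2019. arXiv:1904.03293.
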